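# The Exact Range of Constant Step Sizes in a General Iterative Method for Variational Inequalities and Infinite Families of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Wangkeeree and Kamraksa (2009) for finding a common fixed point of infinitely many nonexpansive mappings which solves a variational inequality for an $\alpha$-inverse-strongly monotone mapping in a Hilbert space. Such a point is assumed to exist. Their theorem requires step sizes below $2\alpha$. For constant parameters $\beta\in[0,1)$, $\gamma\in[0,1]$, $\delta\in(0,1)$ and constant step size $\lambda>0$, we prove that the method converges strongly for all admissible data if and only if $\lambda\le\Lambda$. The threshold $\Lambda$ is explicit, exceeds $2\alpha$, and can be arbitrarily larger than the bound $4\alpha$ known for relaxed forward–backward splitting. Convergence persists for slowly varying parameters that stay away from the degenerate values and respect the threshold. An example shows that slow variation cannot be omitted.

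## 1. Introduction

In what follows, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $F(T)$ is the fixed point set of $T$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and *$\mu$-averaged* if it equals $(1-\mu)I+\mu T$ with $T$ nonexpansive. A mapping $B$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Bu-Bv,u-v\rangle\ge\alpha\|Bu-Bv\|^2\quad\text{for all }u,v.$$
We write $\mathrm{VI}(B,C)$ for the set of $u\in C$ such that $\langle Bu,v-u\rangle\ge0$ for all $v\in C$.

Extending the viscosity method of Moudafi [1], Marino and Xu [2] proved strong convergence of
$$x_{n+1}=\alpha_nf(x_n)+(I-\alpha_nA)Tx_n,\tag{1.1}$$
where $A$ is a strongly positive operator and $f$ is a sufficiently small multiple of a contraction. (We absorb their scalar factor into $f$.) Cho and Qin [3] inserted an Ishikawa step into (1.1). Takahashi and Toyoda [4] and Iiduka and Takahashi [5] approximated points of $F(T)\cap\mathrm{VI}(B,C)$ by means of the mappings $TP_C(I-\lambda_nB)$ with $\lambda_n<2\alpha$.

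For nonexpansive $T_1,T_2,\dots$ and weights $0<\mu_i\le\mu<1$, the $W$-mappings of [6] are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\mu_iT_iU_{n,i+1}+(1-\mu_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.\tag{1.2}$$
Wangkeeree and Kamraksa [7] combined these ideas in the scheme
$$\begin{aligned}z_n&=\gamma_nx_n+(1-\gamma_n)W_nx_n,\\ y_n&=\beta_nx_n+(1-\beta_n)W_nz_n,\\ x_{n+1}&=\alpha_nf(x_n)+\delta_nx_n+\big((1-\delta_n)I-\alpha_nA\big)t_n,\end{aligned}\tag{1.3}$$
with $t_n=P_C(y_n-\lambda_nBy_n)$. Their strong convergence theorem assumes $\alpha_n\to0$, $\sum\alpha_n=\infty$, and
$$\begin{gathered}0<\liminf\delta_n\le\limsup\delta_n<1,\qquad \inf_n\big[(1+\beta_n)\gamma_n-2\beta_n\big]>0,\\ |\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|\to0,\qquad \sum|\lambda_{n+1}-\lambda_n|<\infty,\qquad \lambda_n\in[a,b]\subset(0,2\alpha).\end{gathered}\tag{1.4}$$
A variant without $B$ was studied in [8]. When $\lambda_n$ stays below $2\alpha$, variation conditions of this kind can be removed by the methods of Maingé [9] and Aoyama and Kimura [10].

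The step-size bound is harder to relax, because $I-\lambda B$ need not be nonexpansive for $\lambda>2\alpha$. For the simpler iteration $x_{n+1}=\delta x_n+(1-\delta)P_C(x_n-\lambda Bx_n)$ with $0\le\delta<1$, the results of Giselsson [11] and Bartz, Dao and Phan [12] give weak convergence when
$$\lambda<2\alpha(1+\delta);\tag{1.5}$$
see also [13]. This range never reaches $4\alpha$, and it appears to be the largest published one for general $B$. Abbas and Attouch [14] asked whether the continuous-time analogue needs any restriction on $\lambda$.

In this paper we find the exact range of constant step sizes for the whole scheme (1.3). We allow
$$t_n=\operatorname{prox}_{\lambda_n\varphi}(y_n-\lambda_nBy_n),\tag{1.6}$$
where $\varphi$ is proper, convex and lower semicontinuous. The indicator function of $C$ gives the original method. For $\beta,\delta\in[0,1)$ and $\gamma\in[0,1]$, put
$$\kappa=\frac{(1-\beta)\mu_1(2-\gamma)^2}{2-\gamma+2(1-\gamma)\mu_1},\qquad \Lambda(\beta,\gamma,\delta)=2\alpha\,\frac{1-(1-\delta)\kappa}{(1-\delta)(1-\kappa)+\delta\kappa}.\tag{1.7}$$
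For constant parameters with $\delta>0$, the method converges strongly for all admissible data exactly when $\lambda\le\Lambda$ (Theorem 3.2). For instance, $\mu_1=\gamma=1/2$ and $\beta=\delta=0.9$ give $\Lambda\approx13.7\alpha$, and $\Lambda\to\infty$ as $\beta,\delta\to1$. Theorem 3.1 gives sufficient conditions for variable parameters.

In this range a step can increase the distance to the solution, even when $\alpha_n=0$. Moreover, for $0<\gamma<1$, the number $\kappa$ is smaller than the constant that the composition rule for averaged mappings [15] assigns to $x_n\mapsto y_n$. We therefore construct a Lyapunov function. Its first part adds a version of Fukushima's regularized gap function [16] to the squared distance, an idea used for projection dynamics in [17]. Further terms, adapted to the Ishikawa step, allow us to reach $\Lambda$. Positivity of the function is obtained by a homotopy, as in [18].

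## 2. Preliminaries

We use standard facts from [19]. One is the demiclosedness principle: if $T:H\to H$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.

The point $t=\operatorname{prox}_{\lambda\varphi}w$ is the minimizer in
$$m_\lambda(w)=\min_u\Big\{\lambda\varphi(u)+\tfrac12\|w-u\|^2\Big\}.$$
It is characterized by $\nu:=w-t\in\lambda\partial\varphi(t)$. Both $t$ and $\nu$ are nonexpansive functions of $w$, and $\nabla m_\lambda(w)=\nu$. For $\tau>0$ and $\tilde w\in H$,
$$\|\operatorname{prox}_{\tau\lambda\varphi}w-t\|\le|\tau-1|\,\|\nu\|,\tag{2.1}$$
$$m_{\tau\lambda}(\tilde w)\ge m_\lambda(w)+\tau\langle\nu,\tilde w-w\rangle+(\tau-1)\lambda\varphi(t)-\tfrac12(\tau-1)^2\|\nu\|^2.\tag{2.2}$$
Indeed, (2.1) follows from $t=\operatorname{prox}_{\tau\lambda\varphi}(t+\tau\nu)$. For (2.2), insert $\lambda\varphi(u)\ge\lambda\varphi(t)+\langle\nu,u-t\rangle$ into the definition of $m_{\tau\lambda}$ and minimize.

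**Lemma 2.1** (see [20]). *Let $E_n\ge0$ satisfy $E_{n+1}\le(1-a_n)E_n+a_nb_n+c_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $E_n\to0$.*

**Lemma 2.2** (see [6]). *Let $T_i:H\to H$ be nonexpansive mappings with a common fixed point, and let $0<\mu_i\le\mu<1$. Then $W_\infty u=\lim_nW_nu$ exists for every $u$, the mapping $W_\infty$ is nonexpansive, and $F(W_\infty)=\bigcap_iF(T_i)$.*

By (1.2), each $W_n$ is $\mu_1$-averaged, and for every common fixed point $q$,
$$\|W_{n+1}u-W_nu\|\le\mu_1\cdots\mu_{n+1}\|T_{n+1}u-u\|\le2\mu^n\|u-q\|.\tag{2.3}$$

In the rest of this section we examine one step of the method with $\alpha_n=0$, under the following normalization.

**(N)** $W:H\to H$ is $\mu_1$-averaged, $B:H\to H$ is $\alpha$-inverse-strongly monotone, $W0=B0=0$, and $\varphi\ge0=\varphi(0)$.

Given $\beta,\delta\in[0,1)$, $\gamma\in[0,1]$ and $\lambda>0$, set
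$$s=1-\delta,\quad g=1-\gamma,\quad j=\frac g{1+g},\quad c=(1-\beta)(1+g),\quad\theta=\frac{j(1-2j)}{\mu_1^{-1}+g}.$$
Then $0\le j\le\frac12$, $(1-j)g=j$, and $c/\kappa=\mu_1^{-1}+2j$. Since $c\le1+g\le1+2j$, we have $0<\kappa<1$. With $\rho=\kappa^{-1}-1$ and $\sigma=\rho+\delta$, formula (1.7) becomes
$$\frac{2\alpha}\Lambda=s+\frac{\delta^2}\sigma.\tag{2.4}$$
In particular $2\alpha\le\Lambda\le2\alpha/s$, and $\Lambda=2\alpha$ exactly when $\delta=0$.

To each $x\in H$ we attach the vectors
$$\begin{gathered}a_1=x-Wx,\quad z=x-ga_1,\quad a_2=z-Wz,\quad a=ja_1+(1-j)a_2,\quad l=a_2-a_1,\\ e=ca,\quad h=c\theta l,\quad y=x-e,\quad b=\lambda By,\quad r=e+b,\quad v=\sigma e+\delta b=\rho e+\delta r,\\ w=x-r,\quad t=\operatorname{prox}_{\lambda\varphi}w,\quad\nu=w-t,\quad d=t-x=-r-\nu.\end{gathered}\tag{2.5}$$
They all vanish at $x=0$. Since $z=\gamma x+(1-\gamma)Wx$ and $y=\beta x+(1-\beta)Wz$, the step under study is
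$$Sx=\delta x+(1-\delta)t=x+sd.$$
Comparing coefficients and using (2.4) gives
$$\frac{\|e\|^2}\kappa+2\langle e,b\rangle+\frac{2\alpha}\Lambda\|b\|^2=s\|r\|^2+\frac{\|v\|^2}\sigma.\tag{2.6}$$
We write $\Delta$ for the increment of a vector in (2.5) between two values of $x$. Identity (2.6) also holds for increments.

**Lemma 2.3.** *Under* (N),
$$2\langle e,x\rangle\ge\kappa^{-1}\big(\|e\|^2+16\|h\|^2\big),\tag{2.7}$$
$$2\langle\Delta e+\Delta h,\Delta x\rangle\ge\kappa^{-1}\|\Delta e\|^2,\tag{2.8}$$
$$2\langle\Delta e,\Delta x\rangle\ge\max\Big\{1,\frac8{9\kappa}\Big\}\|\Delta e\|^2,\tag{2.9}$$
$$\|a_2\|\le3\|a_1\|,\qquad(1-\beta)(1-\mu_1)\|a_1\|\le\|e\|.\tag{2.10}$$

*Proof.* We first work with increments and omit the symbol $\Delta$. Since $W$ is $\mu_1$-averaged,
$$2\langle a_1,x\rangle\ge\mu_1^{-1}\|a_1\|^2,\qquad2\langle a_2,x\rangle\ge\mu_1^{-1}\|a_2\|^2+2g\langle a_1,a_2\rangle.\tag{2.11}$$
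Add these with weights $j$ and $1-j$, and substitute $a_1=a-(1-j)l$ and $a_2=a+jl$. We obtain
$$2\langle a,x\rangle\ge(\mu_1^{-1}+2j)\|a\|^2+J,\tag{2.12}$$
where
$$\begin{aligned}J&=j(1-j)(\mu_1^{-1}-2j)\|l\|^2-2j(1-2j)\langle a,l\rangle\\&=j(1-j)(\mu_1^{-1}-2+2j)\|l\|^2-2j(1-2j)\langle a_1,l\rangle.\end{aligned}$$
Minimizing the first expression over $l$ and using $\mu_1^{-1}>1$ gives
$$J\ge-\frac{j(1-2j)}{1-j}\|a\|^2\ge-\frac{1+2j}9\|a\|^2,$$
because $(1+2j)(1-j)-9j(1-2j)=(1-4j)^2$. Multiplying (2.12) by $c$, we get the constant $8/(9\kappa)$ in (2.9). The constant $1$ expresses the nonexpansiveness of $x\mapsto y$.

Next, $0\le\theta\le j$, so we may add the inequalities (2.11) with weights $j-\theta$ and $1-j+\theta$. The left side of (2.12) becomes $2\langle a+\theta l,x\rangle$, and $J$ is replaced by
$$J+\theta\big[2g\|a_1\|^2+2(\mu_1^{-1}+g)\langle a_1,l\rangle+\mu_1^{-1}\|l\|^2\big].$$
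Use the second expression for $J$. The terms in $\langle a_1,l\rangle$ cancel. The coefficient of $\|l\|^2$ is nonnegative, since $\theta/\mu_1\ge j(1-2j)(1-j)$. This proves (2.8).

We now return to the vectors themselves. They satisfy (2.12), as one sees by taking $0$ as the second point. Averagedness of $W$ at the pair $x,z$ also gives $-2g\langle a_1,l\rangle\ge\mu_1^{-1}\|l\|^2$. Inserting this into the second expression for $J$ yields
$$J\ge(1-j)^2(\mu_1^{-1}-2j)\|l\|^2.$$
We have $\theta\le j(1-2j)(1-j)$ and $(1-2j)(\mu_1^{-1}+2j)\le(1+2j)(\mu_1^{-1}-2j)$. Hence
$$16\theta^2(\mu_1^{-1}+2j)\|l\|^2\le16j^2(1-4j^2)J\le J,$$
and (2.7) follows.

Finally, $\|l\|\le2\mu_1g\|a_1\|$ and $e=(1-\beta)\big((1+g)a_1+l\big)$. These give (2.10). ∎

For $0<\varepsilon<1$, let $\Omega_\varepsilon$ be the set of $\omega=(\beta,\gamma,\delta,\lambda)$ such that
$$\beta,\delta\in[0,1-\varepsilon],\qquad\gamma\in[0,1],\qquad\varepsilon\le\lambda\le\Lambda,\qquad\max\{\delta,\Lambda-\lambda\}\ge\varepsilon.$$
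On this set $\lambda$ is bounded and $\kappa$ stays in a compact subset of $(0,1)$. In this section $k$ and $K$ denote positive constants, not always the same, depending only on $\varepsilon,\alpha,\mu_1$. Put
$$\Xi(x)=(a_1,a_2,b,\nu)\in H^4,\qquad D(x)=\|\Xi(x)\|^2+\varphi(t).$$
The vectors (2.5) are Lipschitz in $x$, and $\lambda\varphi(t)\le m_\lambda(w)\le\frac12\|w\|^2$. Therefore $D(x)\le K\|x\|^2$.

**Lemma 2.4.** *For $\omega\in\Omega_\varepsilon$ there is a quadratic form $Q_\omega(\Xi)=\sum_{i,i'}q_{ii'}(\omega)\langle\Xi_i,\Xi_{i'}\rangle$, with bounded Lipschitz coefficients independent of $W,B,\varphi$, such that under* (N) *the function*
$$L(x)=\|x\|^2-2\delta m_\lambda(w)+Q_\omega(\Xi(x))$$
*has the following properties:*

(i) *$L(Sx)\le L(x)-kD(x)^2/\|x\|^2$ for $x\ne0$;*

(ii) *$L(Sx)\le L(x)-kD(x)$ if $\lambda\le\Lambda-\varepsilon$;*

(iii) *$\big|L(x)-\|x\|^2\big|\le KD(x)$ and $L(x)\ge k\|x\|^2$.*

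*In addition,*

(iv) *$\|Sx\|^2\le\|x\|^2-kD(x)$ if $\lambda\le2\alpha-\varepsilon$.*

*Proof.* For a scalar or vector function $u$ of $x$, write $u^+=u(Sx)$ and $u'=(u^+-u)/s$. Thus $x'=d$, and $(\|u\|^2)'=2\langle u,u'\rangle+s\|u'\|^2$ for vectors. Set
$$\Theta=\frac{\|v\|^2}\sigma+\frac{16\|h\|^2}\kappa,\qquad\Gamma=\Big(\frac{2\alpha}\lambda-\frac{2\alpha}\Lambda\Big)\|b\|^2+2\lambda\varphi(t),$$
$$X=2\langle r',d\rangle-s\|r'\|^2,\qquad Y=2\langle e',d\rangle.$$
Inverse-strong monotonicity gives $2\langle b,x-e\rangle\ge(2\alpha/\lambda)\|b\|^2$, and likewise for increments. Together with (2.6) and (2.7), this yields
$$2\langle r,x\rangle-s\|r\|^2\ge\Theta+\Big(\frac{2\alpha}\lambda-\frac{2\alpha}\Lambda\Big)\|b\|^2\tag{2.13}$$
and $X\ge\|v'\|^2/\sigma+Y-\|e'\|^2/\kappa$. By (2.9) and (2.8), respectively,
$$X\ge-\frac Y8,\qquad X+2\langle h',d\rangle\ge\frac{\|v'\|^2}\sigma.\tag{2.14}$$

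*Step 1: the basic function.* Let
$$L_0=\|x\|^2+\delta\big(\|r\|^2-2m_\lambda(w)\big).$$
Using $d=-r-\nu$, $x=t-d$ and $\|d\|^2=\|r\|^2-\|\nu\|^2-2\langle\nu,d\rangle$, we find
$$(\|x\|^2)'=-\big(2\langle r,x\rangle-s\|r\|^2\big)-s\|\nu\|^2-2\langle\nu,t\rangle+2\delta\langle\nu,d\rangle.$$
By (2.2) with $\tau=1$, we have $(m_\lambda(w))'\ge\langle\nu,d-r'\rangle$. Hence
$$\big(\|r\|^2-2m_\lambda(w)\big)'\le-X-2\langle\nu,d\rangle.$$
Since $\langle\nu,t\rangle\ge\lambda\varphi(t)$, it follows from (2.13) that
$$L_0'\le-\Theta-s\|\nu\|^2-\Gamma-\delta X.\tag{2.15}$$
Our estimates do not give $X\ge0$. We compensate for the last term in two ways, according to the size of $s$ relative to
$$s_1=\tfrac12\max\big\{\tfrac12,\ \min\{1,\tfrac98\kappa\}\big\}.$$

*Step 2: the case $s\ge s_1+\frac1{36}$.* Let $L_1=L_0-\frac\rho4\|e\|^2$. Since $\rho e=v+\delta\nu+\delta d$,
$$(\rho\|e\|^2)'=\delta Y+2\langle e',v+\delta\nu\rangle+s\rho\|e'\|^2.$$
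By (2.9), $Y\ge\|e'\|^2/(2s_1)$. Using also $s_1\ge\frac14$ and (2.14), we get
$$\begin{aligned}-\delta X-\tfrac14(\rho\|e\|^2)'&\le-\frac{\delta Y}8-\frac{s\rho}4\|e'\|^2-\frac12\langle e',v+\delta\nu\rangle\\&\le-\frac{\delta+s\rho}{16s_1}\|e'\|^2-\frac12\langle e',v+\delta\nu\rangle\le\frac{s_1\|v+\delta\nu\|^2}{\delta+s\rho}.\end{aligned}$$
The Cauchy–Schwarz inequality gives $\|v+\delta\nu\|^2\le(\sigma+\delta^2/s)(\Theta+s\|\nu\|^2)$, and $\sigma+\delta^2/s=(\delta+s\rho)/s$. Therefore
$$L_1'\le-\Big(1-\frac{s_1}s\Big)(\Theta+s\|\nu\|^2)-\Gamma\le-\frac1{36}(\Theta+s\|\nu\|^2)-\Gamma.\tag{2.16}$$

*Step 3: the case $s\le s_1+\frac1{18}$.* Put
$$\zeta=\frac{\kappa(1+\kappa)}8,\qquad M=1+\zeta+\frac{\delta\kappa}4,\qquad\pi=\frac\kappa4v+Mh,$$
$$L_2=L_0-2\delta\langle\pi,d\rangle-\frac s\zeta\|\pi\|^2+\delta\zeta\|d\|^2.$$
First,
$$\begin{aligned}\Big(-2\delta\langle\pi,d\rangle-\frac s\zeta\|\pi\|^2\Big)'&=-2\delta\langle\pi',d\rangle-2\delta\langle\pi^+,d'\rangle+\frac{\|\pi\|^2-\|\pi^+\|^2}\zeta\\&\le-2\delta\langle\pi',d\rangle+\frac{\|\pi\|^2}\zeta+\delta^2\zeta\|d'\|^2.\end{aligned}$$
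Second, monotonicity of $\partial\varphi$ gives $\langle\nu',t'\rangle\ge0$, that is, $\langle r'+d',d+d'\rangle\le0$. Thus
$$(\|d\|^2)'+\delta\|d'\|^2=2\langle d,d'\rangle+\|d'\|^2\le-2\langle r',d\rangle-2\langle r',d'\rangle-\|d'\|^2\le-X+\delta\|r'\|^2.$$
Combining these estimates with (2.15), we arrive at
$$L_2'\le-\Big(\Theta-\frac{\|\pi\|^2}\zeta\Big)-s\|\nu\|^2-\Gamma-\delta\Big[(1+\zeta)X+2\langle\pi',d\rangle-\delta\zeta\|r'\|^2\Big].\tag{2.17}$$

We claim that the square bracket is nonnegative. We have $2\langle v',d\rangle\ge\delta X+\rho Y$ and $\delta r'=v'-\rho e'$. By (2.14), (2.9) and the Cauchy–Schwarz inequality,
$$\begin{aligned}(1+\zeta)X+2\langle\pi',d\rangle&\ge M\big(X+2\langle h',d\rangle\big)+\frac{\kappa\rho}4Y\\&\ge\frac{\|v'\|^2}\sigma+\frac{2\rho}9\|e'\|^2\ge\frac{\delta^2\|r'\|^2}{\sigma+9\rho/2}.\end{aligned}$$
So it suffices to show that $\zeta(\sigma+9\rho/2)\le\delta$. Since $\kappa\sigma\le1$ and $\kappa\rho=1-\kappa$,
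$$\zeta\Big(\sigma+\frac{9\rho}2\Big)\le\frac{11+2\kappa-9\kappa^2}{16}\le\frac{17}{18}-\max\Big\{\frac14,\frac{9\kappa}{16}\Big\}\le\frac{17}{18}-s_1\le\delta.$$
The second inequality uses $2\kappa-9\kappa^2\le\frac19$ and $11\kappa-9\kappa^2\le\frac{121}{36}$. This proves the claim.

Moreover $M\le1+\kappa/2$, so
$$\|\pi\|^2\le\frac\kappa{16}(\kappa\sigma+M^2)\Theta\le\frac\kappa{16}\Big(2+\frac{5\kappa}4\Big)\Theta\le\Big(1-\frac{3\kappa}{16}\Big)\zeta\Theta.$$
Consequently,
$$L_2'\le-\frac{3\kappa}{16}\Theta-s\|\nu\|^2-\Gamma.\tag{2.18}$$

*Step 4: proof of* (i), (ii) *and* (iv). Define
$$\chi=\min\big\{1,\max\{0,36(s-s_1)-1\}\big\},\qquad L=\chi L_1+(1-\chi)L_2.$$
The vectors $e,r,d,\pi$ are linear combinations of the components of $\Xi$, with bounded coefficients that are Lipschitz in $\omega$. Hence $L$ has the required form. Step 2 applies when $\chi>0$, and Step 3 applies when $\chi<1$. Thus
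$$L(Sx)\le L(x)-kD_*,\qquad D_*:=\|v\|^2+\|\nu\|^2+\varphi(t)+(\Lambda-\lambda)\|b\|^2.$$

Suppose that $\lambda\le\Lambda-\varepsilon$. Then $e=(v-\delta b)/\sigma$ and (2.10) give $D\le KD_*$. This proves (ii), and also (i) in this case, because $D\le K\|x\|^2$.

Otherwise $\delta\ge\varepsilon$. By (2.7) and (2.13),
$$2\langle v,x\rangle=2\rho\langle e,x\rangle+2\delta\langle r,x\rangle\ge\rho\|e\|^2/\kappa,$$
so $\|e\|^2\le K\|v\|\|x\|$. Using $b=(v-\sigma e)/\delta$, (2.10) and $D_*\le K\|x\|^2$, we obtain $D\le K\sqrt{D_*}\,\|x\|$. This completes the proof of (i).

For (iv), observe that $t$ and $D$ do not depend on $\delta$. Taking $\delta=0$ in (2.15) and in the bound $D\le KD_*$ gives $\|t\|^2\le\|x\|^2-kD$. Now use $\|Sx\|^2\le\delta\|x\|^2+s\|t\|^2$.

*Step 5: proof of* (iii). The first bound follows from $m_\lambda(w)=\lambda\varphi(t)+\frac12\|\nu\|^2$.

For $\tau\in[0,1]$, replace $W$ by $I-\tau(I-W)$ and $B$ by $\tau B$. Condition (N) is preserved, with the same $\mu_1$ and $\alpha$. Let $L^\tau$ and $D^\tau$ be the resulting functions, and put
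$$\ell(\tau)=\inf_{x\ne0}L^\tau(x)/\|x\|^2.$$
When $\tau$ changes to $\tilde\tau$, each vector in (2.5) changes by at most $K|\tau-\tilde\tau|\|x\|$. These vectors have norm at most $K\|x\|$, and $\|\nabla m_\lambda(w)\|\le\|w\|$. Hence $\ell$ is Lipschitz.

At $\tau=0$ we have $e=r=\pi=0$, so $L^0(x)\ge\|x\|^2-2\delta m_\lambda(x)\ge s\|x\|^2$. Thus $\ell(0)>0$.

Whenever $\ell(\tau)\ge0$, property (i) and the first bound in (iii) imply
$$L^\tau(x)\ge\max\Big\{\frac{kD^\tau(x)^2}{\|x\|^2},\ \|x\|^2-KD^\tau(x)\Big\}\ge k_0\|x\|^2,\qquad k_0=\min\Big\{\frac12,\frac k{4K^2}\Big\}.$$
So $\ell$ takes no value in $[0,k_0)$. By continuity, $\ell(1)\ge k_0$. ∎

**Lemma 2.5.** *Let $\omega,\tilde\omega\in\Omega_\varepsilon$ be at $\ell^1$-distance $\eta$. Let $W$ and $\tilde W$ satisfy* (N) *with the same $B,\varphi$, and suppose that $\|\tilde Wu-Wu\|\le\varpi\|u\|$ for all $u$. Let $\tilde L$ correspond to $(\tilde\omega,\tilde W)$. For $x,\tilde x\in H$, put $N=\|\tilde x-Sx\|+\varpi\|x\|$. Then*
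$$\tilde L(\tilde x)-\|\tilde x\|^2\le L(Sx)-\|Sx\|^2+K\big(\eta D(x)+N\sqrt{D(x)}+N^2\big).$$

*Proof.* For every $u\in H$,
$$\|\tilde\Xi(\tilde x)-\Xi(u)\|+\|\tilde w(\tilde x)-w(u)\|\le K\big(\|\tilde x-u\|+\varpi\|u\|+\eta\|\Xi(u)\|\big).\tag{2.19}$$
To see this, compare $a_1,z,a_2,e,y,b,w,\nu$ in that order. All the mappings involved are uniformly Lipschitz. The change of $W$ contributes at most $\varpi\|u\|$ at each of $u$ and $z(u)$. A change of parameter contributes at most $K\eta$ times the norm of one of $a_1,a_2,b,\nu$; for $\nu$ this is (2.1).

In particular, $\Xi$ and $w$ are Lipschitz. Since $\|Sx-x\|\le K\sqrt{D(x)}$, we get $\|\Xi(Sx)\|^2\le KD(x)$ and
$$\lambda\varphi(t^+)\le m_\lambda(w^+)\le\lambda\varphi(t)+\tfrac12\|w^+-t\|^2\le KD(x).$$
Thus $D(Sx)\le KD(x)$.

For $u=Sx$, the right side of (2.19) is therefore at most $K(N+\eta\sqrt{D(x)})$. As $\eta$ is bounded and the coefficients of $Q_\omega$ are bounded and Lipschitz, the change in the quadratic form obeys the asserted bound. By (2.2) at $w^+$ with $\tau=\tilde\lambda/\lambda$, the same upper bound holds for
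$$-2\tilde\delta\big(m_{\tilde\lambda}(\tilde w(\tilde x))-m_\lambda(w^+)\big)-2(\tilde\delta-\delta)m_\lambda(w^+),$$
which is the change in the remaining term. ∎

## 3. Main Results

We call the data *admissible* if the following conditions hold.

- The mappings $T_i:H\to H$ are nonexpansive, $B:H\to H$ is $\alpha$-inverse-strongly monotone, and $\varphi$ is proper, convex and lower semicontinuous.
- The set $F:=\bigcap_iF(T_i)\cap\{p:0\in Bp+\partial\varphi(p)\}$ is nonempty.
- The mappings $A,f:H\to H$ are Lipschitz, and $\Phi=A-f$ satisfies $\langle\Phi u-\Phi p,u-p\rangle\ge c_0\|u-p\|^2$ for some $c_0>0$ and all $u,p$.

If $\varphi$ is the indicator of $C$, then $F=\bigcap_iF(T_i)\cap\mathrm{VI}(B,C)$. In general $F$ is closed and convex, and $P_F(I-\tau\Phi)$ is a contraction for small $\tau>0$. So there is a unique $q\in F$ with
$$\langle(A-f)q,p-q\rangle\ge0,\quad\forall p\in F.\tag{3.1}$$

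**Theorem 3.1.** *Let the data be admissible, let $0<\mu_i\le\mu<1$, and let $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ and $\lambda_n>0$ satisfy*

(C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\limsup\beta_n<1$, $\limsup\delta_n<1$ and $\liminf\lambda_n>0$.*

*For large $n$, put $\Lambda_n=\Lambda(\beta_n,\gamma_n,\delta_n)$ and*
$$\eta_n=|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|+|\delta_{n+1}-\delta_n|+|\lambda_{n+1}-\lambda_n|.$$
*Assume that one of the following holds:*

(a) *$\limsup\lambda_n<2\alpha$;*

(b) *$\limsup\lambda_n/\Lambda_n<1$ and $\eta_n\to0$;*

(c) *$\lambda_n\le\Lambda_n$ for all large $n$, $\liminf\delta_n>0$, and $\sum\eta_n^2<\infty$.*

*Then, for every $x_1\in H$, the sequence defined by* (1.3) *and* (1.6) *converges strongly to the solution $q$ of* (3.1).

*Proof.* Translate the variables so that $q=0$. Replace $B$ by $B-B0$ and $\varphi$ by $\varphi-\varphi(0)+\langle B0,\cdot\rangle$. This changes neither the iterates nor $F$. Since the original data satisfy $-B0\in\partial\varphi(0)$, condition (N) now holds for each $W_n$.

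We consider only large $n$. For a suitable $\varepsilon$, we have $\omega_n=(\beta_n,\gamma_n,\delta_n,\lambda_n)\in\Omega_\varepsilon$, with $\lambda_n\le2\alpha-\varepsilon$ in case (a) and $\lambda_n\le\Lambda_n-\varepsilon$ in case (b). Let $S_n$, $L^{(n)}$ and $D^{(n)}$ correspond to $(\omega_n,W_n)$, except that in case (a) we take $L^{(n)}=\|\cdot\|^2$. Write
$$E_n=L^{(n)}(x_n),\quad D_n=D^{(n)}(x_n),\quad R_n=1+\|x_n\|,\quad\xi_n=D_n/R_n^2,\quad\epsilon_n=\alpha_n+\mu^n.$$
Constants may now depend on the data and the sequences, but not on $n$. By Lemma 2.4,
$$E_n\ge k\|x_n\|^2,\qquad\big|E_n-\|x_n\|^2\big|\le KD_n,\qquad\xi_n\le K.\tag{3.2}$$

First, we derive a recursion for $E_n$. We have $x_{n+1}=S_nx_n+\alpha_nu_n$, where $u_n=f(x_n)-At_n$ satisfies
$$\|u_n\|\le KR_n,\qquad\|u_n+\Phi x_n\|+\|S_nx_n-x_n\|\le K\sqrt{D_n}.$$
Hence
$$\|x_{n+1}\|^2\le\|S_nx_n\|^2-2\alpha_n\langle\Phi x_n,x_n\rangle+K\big(\alpha_nR_n\sqrt{D_n}+\alpha_n^2R_n^2\big).$$
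Strong monotonicity and (3.2) give
$$\langle\Phi x_n,x_n\rangle\ge c_0E_n+\langle\Phi0,x_n\rangle-KR_n\sqrt{D_n}.$$
In cases (b) and (c), apply Lemma 2.5 with $x=x_n$ and $\tilde x=x_{n+1}$. By (2.3), $N\le K\epsilon_nR_n$. It follows that
$$E_{n+1}\le L^{(n)}(S_nx_n)+K\eta_nD_n-2c_0\alpha_nE_n-2\alpha_n\langle\Phi0,x_n\rangle+K\big(\epsilon_n\sqrt{\xi_n}+\epsilon_n^2\big)R_n^2.\tag{3.3}$$
In case (a), the same inequality holds without the term $K\eta_nD_n$, and Lemma 2.5 is not needed.

In case (a), Lemma 2.4(iv) bounds the first term of (3.3) by $E_n-kD_n$. In case (b), Lemma 2.4(ii) and $\eta_n\to0$ give the same bound for the first two terms together. In both cases $D_n\ge k\xi_n^2R_n^2$ by (3.2). In case (c), Lemma 2.4(i) and Young's inequality give
$$L^{(n)}(S_nx_n)+K\eta_nD_n\le E_n-k\xi_n^2R_n^2+K\eta_n^2R_n^2.$$
Young's inequality with exponents $4$ and $4/3$ also bounds $K\epsilon_n\sqrt{\xi_n}$ by $\frac k2\xi_n^2$ plus a constant multiple of $\epsilon_n^{4/3}$. Since $1\le R_n^2\le K(1+E_n)$, in all three cases we obtain
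$$E_{n+1}\le(1-2c_0\alpha_n)E_n-k\xi_n^2-2\alpha_n\langle\Phi0,x_n\rangle+\big(K\alpha_n^{4/3}+\varpi_n\big)(1+E_n),\tag{3.4}$$
where $\varpi_n\ge0$ and $\sum\varpi_n<\infty$.

Next, we show that $\{x_n\}$ is bounded. By (3.2), $2|\langle\Phi0,x_n\rangle|\le\frac{c_0}2E_n+K$. Since $\alpha_n\to0$, there is $M_0\ge1$ such that eventually
$$E_{n+1}\le(1-c_0\alpha_n)E_n+c_0\alpha_nM_0+\varpi_n(1+E_n).$$
Thus $\max\{E_{n+1},M_0\}\le(1+2\varpi_n)\max\{E_n,M_0\}$. Hence $\{E_n\}$ and $\{x_n\}$ are bounded, and (3.4) implies
$$E_{n+1}\le(1-2c_0\alpha_n)E_n+\alpha_n\psi_n+K\varpi_n,\tag{3.5}$$
where
$$\psi_n=-2\langle\Phi0,x_n\rangle+K\alpha_n^{1/3}-\frac{k\xi_n^2}{\alpha_n+1/n}.$$

Finally, we claim that $\limsup\psi_n\le0$. Otherwise there is a subsequence along which $\psi_n$ is bounded below by a positive number and $x_n\rightharpoonup p$ for some $p$. Along this subsequence we must have $\xi_n\to0$, and so $D_n\to0$. Therefore
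$$x_n-W_nx_n\to0,\quad y_n-x_n\to0,\quad By_n\to0,\quad t_n-x_n\to0,\quad\varphi(t_n)\to0.$$
By (2.3), $x_n-W_\infty x_n\to0$. Demiclosedness and Lemma 2.2 give $p\in\bigcap_iF(T_i)$. Demiclosedness for the nonexpansive mapping $I-2\alpha B$ gives $Bp=0$. Weak lower semicontinuity gives $\varphi(p)=0$, so $0\in\partial\varphi(p)$. Thus $p\in F$.

By (3.1), the upper limit of $\psi_n$ along the subsequence is at most $-2\langle\Phi0,p\rangle\le0$, a contradiction. Lemma 2.1 applied to (3.5) now yields $E_n\to0$. By (3.2), $x_n\to q$. ∎

The next theorem shows that $\Lambda$ cannot be increased for any choice of the other parameters.

**Theorem 3.2.** *Fix $\alpha>0$ and weights $0<\mu_i\le\mu<1$. Let $\beta_n\equiv\beta\in[0,1)$, $\gamma_n\equiv\gamma\in[0,1]$, $\delta_n\equiv\delta\in[0,1)$ and $\lambda_n\equiv\lambda>0$. The following are equivalent:*

(1) *$x_n\to q$ for all admissible data, all $x_1$, and all $\{\alpha_n\}\subset[0,1]$ satisfying* (C1);

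(2) *either $\delta>0$ and $\lambda\le\Lambda(\beta,\gamma,\delta)$, or $\delta=0$ and $\lambda<2\alpha$.*

*If $\lambda>\Lambda$, there are linear admissible data in $\mathbb R^2$, with $\varphi=0$, for which $\|x_n\|\to\infty$ whenever $x_1\ne0$, $\alpha_n\in[0,1)$ and $\alpha_n\to0$.*

*Proof.* Cases (c) and (a) of Theorem 3.1 show that (2) implies (1).

Let $\lambda>\Lambda$. We use plane rotations, as is usual in tightness arguments for averaged mappings [21]. Identify $\mathbb R^2$ with $\mathbb C$. Take $\varphi=0$, $f=0$, $A=I$ and $T_2=T_3=\dots=I$. For small $\tau>0$, let
$$T_1x=\exp(i\xi\tau)x,\qquad Bx=\frac{1-\exp(i\tau)}{2\alpha}x,\qquad\xi=-\frac{\delta\lambda}{2\alpha\sigma c\mu_1}.$$
These data are admissible, $F=\{0\}$, and $W_n=(1-\mu_1)I+\mu_1T_1$. At $x=1$, the vectors (2.5) satisfy
$$l=O(\tau^2),\quad e=-ic\mu_1\xi\tau+O(\tau^2),\quad b=-\frac{i\lambda\tau}{2\alpha}+O(\tau^2),\quad v=O(\tau^2).$$
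Since $T_1$ and $I-2\alpha B$ are isometries, (2.11) and (2.12) are equalities and $2\langle b,y\rangle=(2\alpha/\lambda)|b|^2$. Also $J=O(\tau^3)$. Hence (2.6) gives
$$2\operatorname{Re}r-s|r|^2=\Big(\frac{2\alpha}\lambda-\frac{2\alpha}\Lambda\Big)|b|^2+O(\tau^3).$$
Fix $\tau$ so small that this is negative and $r=(v+\rho b)/\sigma$ is not real. Then $|1-sr|>1$, and the iteration is
$$x_{n+1}=\big[\delta+(s-\alpha_n)(1-r)\big]x_n.$$
A factor could vanish only if $\delta=0$ and $\alpha_n=1$. The factors tend to $1-sr$, so $|x_n|\to\infty$.

It remains to exclude $\delta=0$, $\lambda=2\alpha$. This is the known insufficiency of (C1) for Halpern's iteration; see [22]. Take $H=\mathbb R$, $\varphi=0$, $B=I/\alpha$, $T_i=A=I$, $f\equiv1$ and $x_1=1$. Let $\alpha_n=1/n$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$, so $x_n=(-1)^{n+1}$. ∎

**Example 3.3.** The condition $\eta_n\to0$ cannot be removed from (b). Let $H=\mathbb C$, and let $\varphi$ be the indicator of $C=\{x:|\operatorname{Im}x|\le24\}$. Take $Bx=(3-2i)x$, so that $\alpha=3/13$. Let all the nonexpansive mappings be $I$ and all their weights be $10^{-3}$, and let $\beta_n=0$, $\gamma_n=1$. Then $F=\{0\}$. Put
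$$(\delta_n,\lambda_n)=\big(\tfrac{11}{12},\tfrac{16}3\big)\ \text{ for odd }n,\qquad(\delta_n,\lambda_n)=\big(0,\tfrac25\big)\ \text{ for even }n.$$
By (2.4), $\lambda_n/\Lambda_n<0.98$ for all $n$.

Take $A=I$ and $f\equiv x_1=11+24i$. Let $\alpha_n=1/n$ if $4$ divides $n$, and $\alpha_n=0$ otherwise. Direct calculation gives
$$t_1=-421-24i,\quad x_2=-25+20i,\quad x_3=-x_1,\quad x_4=-x_2,\quad t_4=x_1.$$
Hence $x_5=x_1$, whatever the value of $\alpha_4$, and the sequence has period four. Note also that $|x_2|>|x_1|$: a step below the threshold can move away from the solution.

**Remark 3.4.** Theorem 3.1 contains [7, Theorem 3.1], read with the strict inequality that its proof uses: the Lipschitz constant of our $f$ is smaller than the positivity constant of $A$.

Indeed, mappings given only on $C$ can be extended to $H$. Compose $T_i$ and $f$ with $P_C$, and extend the nonexpansive mapping $I-2\alpha B$ by Kirszbraun's theorem. This preserves $F$ and every sequence (1.3) that is defined in $C$. Since $(1+\beta_n)\gamma_n-2\beta_n\le1-\beta_n$, the conditions (1.4) imply (C2) and (a).

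Case (a) is within reach of the methods of [9, 10]. The contribution here consists of cases (b) and (c) and Theorem 3.2. For variable parameters, we do not claim that the conditions are necessary.

## 4. Applications

We give two consequences of Theorem 3.1. In both, $A$ and $f$ are as in Section 3. The first replaces (1.5) by $(1-\delta)\lambda<2\alpha$ in the viscosity form of the relaxed projection method.

**Theorem 4.1.** *Let $B:H\to H$ be $\alpha$-inverse-strongly monotone, with $F=\mathrm{VI}(B,C)\ne\emptyset$. Let $\alpha_n,\delta_n\in[0,1]$ and $\lambda_n>0$ satisfy* (C1), *$\limsup\delta_n<1$, $\liminf\lambda_n>0$, and*
$$\limsup(1-\delta_n)\lambda_n<2\alpha,\qquad|\delta_{n+1}-\delta_n|+|\lambda_{n+1}-\lambda_n|\to0.$$
*Then every sequence generated by*
$$x_{n+1}=\alpha_nf(x_n)+\delta_nx_n+\big((1-\delta_n)I-\alpha_nA\big)P_C(x_n-\lambda_nBx_n)$$
*converges strongly to the solution of* (3.1).

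*Proof.* Take $T_i=I$, $\beta_n=0$, $\gamma_n=1$ and $\mu_i=\mu$. The iterates do not depend on $\mu$, and $\kappa=\mu$. By (2.4),
$$\frac{2\alpha\lambda_n}{\Lambda_n}\le(1-\delta_n)\lambda_n+\frac{\mu\lambda_n}{1-\mu}.$$
Since $\{\lambda_n\}$ is bounded, condition (b) holds for small $\mu$. ∎

A mapping $G$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Gu-Gp\|^2\le\|u-p\|^2+k\|(I-G)u-(I-G)p\|^2\quad\text{for all }u,p.$$
Equivalently, $I-G$ is $\frac{1-k}2$-inverse-strongly monotone.

**Theorem 4.2.** *Let $G_1,\dots,G_N:H\to H$ be $k$-strictly pseudocontractive, and let $c_1,\dots,c_N>0$ have sum $1$. Let $T_i:H\to H$ be nonexpansive, and suppose that*
$$F=C\cap\bigcap_{i=1}^\infty F(T_i)\cap\bigcap_{i=1}^NF(G_i)\ne\emptyset.$$
*Let the parameters satisfy the hypotheses of Theorem 3.1 with $\alpha=(1-k)/2$. Then the sequence* (1.3) *with*
$$t_n=P_C\Big((1-\lambda_n)y_n+\lambda_n\sum_{i=1}^Nc_iG_iy_n\Big)$$
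*converges strongly to the solution of* (3.1).

*Proof.* By convexity of $\|\cdot\|^2$, the mapping $B=\sum_ic_i(I-G_i)$ is $\alpha$-inverse-strongly monotone. If $u\in\mathrm{VI}(B,C)$ and $p\in F$, then
$$0\ge\langle Bu,u-p\rangle\ge\alpha\sum_ic_i\|u-G_iu\|^2.$$
Hence $\mathrm{VI}(B,C)=C\cap\bigcap_iF(G_i)$, and Theorem 3.1 applies. ∎
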